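\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\newtheorem{fact}{Fact}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}

\title{Improved Dependence on the Number of Monotone Subsequences
in $(\min,+)$ Matrix and Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monotone Subsequences in $(\min,+)$ Products}
\institute{}
\maketitle

\begin{abstract}
We consider the $(\min,+)$ product of two $n\times n$ matrices where every
row of the first splits into at most $m_a$ subsequences and every column of
the second into at most $m_b$ subsequences, all non-decreasing or all
non-increasing. Lingas and Persson reduced this problem to $m_am_b$ minimum
witness products, which today gives $O(m_am_bn^{2.49987})$ time. For
polynomially bounded integer entries and $m_a\le m_b$, we solve it
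deterministically in
$\Oh(\sqrt{m_am_b}\,n^{2.5}+\sqrt{m_a}\,n^{(3+\omega)/2})$ time, where $\Oh$
hides a factor $n^{\epsilon}$. Since $\omega\le 9/4$, this is
$\Oh(\sqrt{m_am_b}\,n^{2.5})$ whenever $m_b\ge n^{1/4}$. The bound is truly
subcubic for $m_am_b\le n^{1-\delta}$, $\delta>0$, and the case $m_am_b\ge n$
is as hard as the unrestricted problem. A second algorithm, for entries of any
size at unit cost, takes $\Oh((m_am_b)^{3/4}n^{2.5})$ time. For polynomially
bounded entries and $n^{0.001}\le m_am_b\le n^{0.98}$, the better of the two is
polynomially faster than all previous algorithms known to us, including the
recent subcubic algorithms for unrestricted matrices.

We also compute in deterministic $\Oh(\sqrt{m_am_b}\,n^{1.5})$ time the
$(\min,+)$ convolution of two polynomially bounded integer vectors, one of
which splits into $m_a$ non-decreasing and the other into $m_b$ non-increasing
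subsequences. A square-root dependence was previously known for coordinates of
size $O(n)$.
\end{abstract}

\section{Introduction}

\noindent{\em $(\min,+)$ matrix product.}
The $(\min,+)$ product of $n\times n$ matrices $A=(a_{i,j})$ and $B=(b_{i,j})$
has the entries $c_{i,j}=\min_k(a_{i,k}+b_{k,j})$. It has the same asymptotic
complexity as the all-pairs shortest-paths problem \cite{FM71}. Alman and
Vassilevska Williams \cite{AV26} recently presented the first truly subcubic
algorithm for it. For polynomially bounded integer entries, the best announced
exponent reported in \cite{ANV27} is $2.99295$. Much faster algorithms exist
for restricted inputs, e.g., for small entries \cite{AGM97}, for monotone
matrices with entries of size $O(n)$ \cite{CDXZ22,JPSX26}, and for matrices
with few distinct entries in each row \cite{AFJVX25}.

Lingas and Persson \cite{LP23} studied a restriction that limits neither the
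size of the entries nor the number of distinct entries. Each row of $A$ splits
into at most $m_a$ subsequences, each column of $B$ splits into at most $m_b$
subsequences, and all these subsequences are non-decreasing or all are
non-increasing. We call such a pair $A,B$ {\em $(m_a,m_b)$-monotone}. Their
main theorem computes the product in $O(m_am_bn^{2.569})$ time by solving
$m_am_b$ minimum or maximum witness problems for Boolean matrix products
\cite{CKL07}. With the $O(n^{2.4998668})$-time witness algorithm of Alman,
Nogler and Vassilevska Williams \cite{ANV27}, the same reduction takes
$O(m_am_bn^{2.49987})$ time. This is subcubic only up to
$m_am_b\approx\sqrt n$.

\medskip
\noindent{\em Contributions on $(\min,+)$ matrix product.}
We lower the dependence on $m_am_b$. Let $A,B$ be $(m_a,m_b)$-monotone, and
assume by symmetry that $m_a\le m_b$. Our main result
(Theorem~\ref{th:main}) is that for polynomially bounded integer entries the
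product can be computed deterministically in time
\[
\Oh\bigl(\sqrt{m_am_b}\;n^{2.5}+\sqrt{m_a}\;n^{(3+\omega)/2}\bigr).
\]
Here $\omega\le 9/4$ is the exponent of matrix multiplication \cite{O26}, and
$\Oh$ hides a factor $n^\epsilon$ for an arbitrarily small fixed $\epsilon>0$.
The second term can be dropped if $m_b\ge n^{1/4}$, and it can always be
dropped if $\omega=2$. The bound is truly subcubic whenever
$m_am_b\le n^{1-\delta}$ for a fixed $\delta>0$. This covers essentially the
whole range in which the hypothesis is a restriction, since every instance can
be made $(m_a,m_b)$-monotone once $m_am_b\ge n$ (Theorem~\ref{th:hard}).

Our second algorithm is faster for small $m_a$ and $m_b$. It only adds and
compares entries, so it needs no bound on their size in the unit-cost model.
It takes $\Oh((m_am_b)^{3/4}n^{2.5})$ time (Theorem~\ref{th:small}).

Table~\ref{tab:mat} compares the bounds. For polynomially bounded entries, the
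better of our algorithms is polynomially faster than both
$O(m_am_bn^{2.49987})$ and $O(n^{2.99295})$ throughout the range
$n^{0.001}\le m_am_b\le n^{0.98}$. We obtain no improvement at the two ends.
For constant $m_am_b$ the witness algorithm of \cite{ANV27} remains slightly
faster, and for $m_am_b$ close to $n$ so do the general algorithms.

\begin{table}[t]
\begin{center}
\small
\begin{tabular}{|l|c|c||c|c|c|}\hline
 & entries & time & $\mu=0.1$ & $\mu=0.25$ & $\mu=0.45$\\ \hline\hline
\cite{LP23} & any & $O(m_am_bn^{2.569})$ & 2.769 & $>3$ & $>3$\\ \hline
\cite{LP23} with \cite{ANV27} & any & $O(m_am_bn^{2.49987})$
 & 2.69987 & 2.99987 & $>3$\\ \hline
general, see \cite{ANV27} & $n^{O(1)}$ & $O(n^{2.99295})$
 & 2.99295 & 2.99295 & 2.99295\\ \hline\hline
Theorem~\ref{th:main} & $n^{O(1)}$ & $\Oh(\sqrt{m_a(m_b+n^{1/4})}\,n^{2.5})$
 & 2.675 & {\bf 2.75} & {\bf 2.95}\\ \hline
Theorem~\ref{th:small} & any & $\Oh((m_am_b)^{3/4}n^{2.5})$
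 & {\bf 2.65} & 2.875 & $>3$\\ \hline
\end{tabular}
\end{center}
\caption{Time bounds for $(m_a,m_b)$-monotone integer matrices, $m_a\le m_b$.
The last three columns give the exponent of $n$ for $m_a=m_b=n^\mu$.}
\label{tab:mat}
\end{table}

\medskip
\noindent{\em $(\min,+)$ vector convolution.}
The $(\min,+)$ convolution of $n$-dimensional vectors $a$ and $b$ has the
coordinates $c_k=\min_\ell(a_\ell+b_{k-\ell})$. For polynomially bounded
integers it can now be computed in truly subquadratic time \cite{AV26}. Lingas
and Persson \cite{LP23} gave the bound $\Ot(m_am_bn^{1.5})$ for the case where
$a$ splits into $m_a$ non-decreasing subsequences and $b$ into $m_b$
non-increasing ones, or conversely. The work closest to ours is that of
Hajiaghayi, Mittal and Seddighin \cite{HMS26}. They achieve expected time
$\Ot(\sqrt{m_am_b}\,n^{1.5})$ for subsequences of arbitrary directions,
provided that the finite coordinates lie in $\{0,\dots,O(n)\}$.

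\medskip
\noindent{\em Contributions on $(\min,+)$ convolution.}
Under the condition of \cite{LP23} on the directions, we obtain the
deterministic bound $\Oh(\sqrt{m_am_b}\,n^{1.5})$ for all polynomially bounded
integer coordinates (Theorem~\ref{th:conv}); see Table~\ref{tab:conv}. For
coordinates of this size the directions matter, because the case of two
non-decreasing vectors is as hard as the general one (an observation of Cassis,
see \cite{LP23}).

\begin{table}[t]
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}\hline
 & coordinates & directions in $a$ and $b$ & time\\ \hline\hline
\cite{LP23} & any & opposite & $\Ot(m_am_bn^{1.5})$\\ \hline
\cite{HMS26} & $O(n)$ & arbitrary
 & $\Ot(\sqrt{m_am_b}\,n^{1.5})$ expected\\ \hline\hline
Theorem~\ref{th:conv} & $n^{O(1)}$ & opposite
 & $\Oh(\sqrt{m_am_b}\,n^{1.5})$\\ \hline
\end{tabular}
\end{center}
\caption{Time bounds for integer vectors that split into $m_a$ and $m_b$
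monotone subsequences.}
\label{tab:conv}
\end{table}

\medskip
\noindent{\em Techniques.}
Our main algorithm does not compute witnesses. It finds the product bit by bit,
counting at each stage the indices $k$ with $a_{i,k}+b_{k,j}=t_{i,j}$ for given
targets $t_{i,j}$ (cf.\ \cite{VW13}). We cut the subsequences of each row into
runs of equal values. Long runs are few. We count their contribution modulo an
integer $Q$ by one product of polynomial matrices and subtract the false
positives. Short runs may be numerous, but monotonicity confines all solutions
within a pair of subsequences to a single run, which binary search locates.

Several ingredients are borrowed. Modular counting followed by the removal of
false positives is the framework of Chi, Duan, Xie and Zhang \cite{CDXZ22}.
Charging false positives to the disjoint spans of runs, the list structure that
reports them, and filling the gaps of a subsequence all appear in
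\cite{HMS26}. Building a modulus deterministically from small primes follows
\cite{CL15,JPSX26}. In \cite{CDXZ22,HMS26} the number of runs is controlled by
the $O(n)$ bound on the values. Our new step is the split by run length, which
lets us do without that bound. Our second algorithm refines the blocking method
of Czumaj, Kowaluk and Lingas \cite{CKL07} so that all pairs of subsequences
share the matrix products and only a small part of a block is ever searched.

\medskip
\noindent{\em Paper organization.}
Section~2 fixes the notation and states the known results that we use.
Section~3 treats the matrix product and Section~4 the convolution.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $A\star B$ for the $(\min,+)$ product.
Entries are integers or $+\infty$, and decompositions into subsequences concern
the finite entries only. The entries are {\em polynomially bounded} if the
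finite ones have absolute value at most $n^{\kappa}$ for a constant $\kappa$.
As in \cite{LP23}, the model is the unit-cost RAM whose words have length
logarithmic in $n$ and in the largest input integer. The notation $\Ot$ hides
polylogarithmic factors. A problem is solvable in $\Oh(f)$ time if for every
fixed $\epsilon>0$ it is solvable in $O(fn^\epsilon)$ time.

A {\em chain} of a sequence is a set of positions at which the sequence is
finite and along which it is non-decreasing. A {\em run} of a chain consists of
all its positions that carry one given value, the {\em value} of the run. The
{\em span} of a run $\rho$ is the integer interval $[\min\rho,\max\rho]$.
Different runs of the same chain have disjoint spans.

The next fact shows that the decompositions need not be supplied with the
input.

\begin{fact}[cf.\ \cite{F75}]\label{f:greedy}
The finite positions of a sequence of length $n$ can be partitioned into the
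minimum number of chains in $O(n\log n)$ time, by appending each position to a
chain with the largest admissible last value, or else opening a new chain.
\end{fact}

Let $\omega(p,\lambda,q)$ be the exponent of multiplying an
$n^p\times n^\lambda$ matrix by an $n^\lambda\times n^q$ matrix in
characteristic zero. It is symmetric in its arguments, and
$\omega=\omega(1,1,1)$.

\begin{fact}[\cite{O26}; Theorem 1.1 in \cite{U26}; see also \cite{ABZ26}]
\label{f:mm}
We have $\omega\le 9/4$. More generally, for $q\ge p\ge\lambda>0$,
\[
\omega(p,\lambda,q)\le p+q+\frac{(\lambda(p+q)-pq)^2}{4pq\lambda}.
\]
\end{fact}

The right-hand side is the expression
$\frac{p+q+\lambda}{2}+\frac14(\frac{pq}{\lambda}+\frac{p\lambda}{q}
+\frac{q\lambda}{p})$ of \cite{U26}, rearranged. For $\lambda\le pq/(p+q)$ that
paper proves the stronger bound $p+q$. We use Fact~\ref{f:mm} with exponents in
$[1/2,2]$ that may depend on $n$. Rounding them up to multiples of a small
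constant leaves finitely many shapes and, by continuity, costs only a factor
hidden in $\Oh$.

\begin{fact}[cf.\ \cite{AGM97}]\label{f:poly}
Two polynomials of degree at most $D$ with coefficients in $\{0,1\}$ can be
multiplied in $\Ot(D)$ time. For $D\le n^{O(1)}$, two $n\times n$ matrices of
such polynomials can be multiplied in $\Oh(Dn^\omega)$ time.
\end{fact}

\begin{fact}[Chebyshev]\label{f:primes}
There is a constant $c_0>0$ such that for every integer $D\ge2$ the interval
$(D,2D]$ contains at least $c_0D/\log D$ primes.
\end{fact}

\section{$(\min,+)$ matrix product}

Let $A,B$ be $(m_a,m_b)$-monotone. Reversing the order of the inner index $k$
does not change the product and exchanges the two directions, so we assume that
the subsequences are non-decreasing. Since $(A\star B)^t=B^t\star A^t$, we also
assume $1\le m_a\le m_b\le n$. By Fact~\ref{f:greedy} we partition each row of
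$A$ into at most $m_a$ chains and each column of $B$ into at most $m_b$ chains.
We store each chain as a sorted array and label each position with its chain.

For the first algorithm let the entries be polynomially bounded. After a common
shift, the finite ones lie in $\{0,\dots,W\}$ with $1\le W\le n^{O(1)}$. In the
{\em counting problem} we are also given targets
$t_{i,j}\in\{0,\dots,2W+2\}$, and we must compute all the numbers
\[
N_{i,j}=|\{k\in[n] : a_{i,k}+b_{k,j}=t_{i,j}\}|.
\]

\begin{lemma}\label{l:scale}
The product $A\star B$ can be computed by solving $O(\log n)$ instances of the
counting problem with the same chains and the same bound $W$, and spending
$O(n^2)$ further time per instance.
\end{lemma}
\begin{proof}
Obtain $A^{s},B^{s}$ from $A,B$ by replacing every finite entry $x$ with
$\lfloor x/2^s\rfloor$, and let $(c^s_{i,j})=A^s\star B^s$. Rounding preserves
chains. For $s=\lceil\log_2(W+1)\rceil$ all finite entries are $0$, so one
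instance with zero targets determines all $c^s_{i,j}$.

Suppose that all $c^{s+1}_{i,j}$ are known. If $c^{s+1}_{i,j}=+\infty$, then
$c^s_{i,j}=+\infty$. Otherwise $c^s_{i,j}-2c^{s+1}_{i,j}\in\{0,1,2\}$, because
$\lfloor x/2^s\rfloor-2\lfloor x/2^{s+1}\rfloor\in\{0,1\}$ for all $x$. We
solve three instances for $A^s,B^s$, with targets $2c^{s+1}_{i,j}+e$ for
$e=0,1,2$ (and target $0$ where $c^{s+1}_{i,j}=+\infty$). A finite $c^s_{i,j}$
is the smallest of its three targets that has a positive count. At $s=0$ we
obtain $A\star B$. \qed
\end{proof}

Our algorithm for the counting problem is shown in Fig.~\ref{fig:count}. It has
two parameters $h,Q_0\in[n]$. A run in a row of $A$ is {\em long} if it has
more than $h$ positions, and {\em short} otherwise. A row has at most $n/h$
long runs.

Let $\rho$ be a long run of row $i$ with value $v$. Let $j\in[n]$, and let $k$
be a position in the span of $\rho$ such that $b_{k,j}$ is finite. The
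{\em defect} of the quadruple $(i,j,\rho,k)$ is $v+b_{k,j}-t_{i,j}$. The
quadruple is a {\em false hit modulo $Q$} if its defect is a non-zero multiple
of $Q$. Note that $k$ is not required to belong to $\rho$. Let $\Phi(Q)$ be the
number of false hits modulo $Q$. The spans of the runs of one chain are
disjoint, so the spans in one row have total length at most $m_an$. Hence
\begin{equation}\label{e:phi1}
\Phi(1)\le m_an^3.
\end{equation}

\begin{figure}[t]
\begin{algorithmic}[1]
{\small
\REQUIRE $A$ and $B$ with their chains, targets $t_{i,j}$, and $h,Q_0\in[n]$
\ENSURE the numbers $N_{i,j}$
\STATE split the chains of the rows of $A$ into long and short runs
\STATE choose a modulus $Q$ by Lemma~\ref{l:mod}
\STATE let $X_{i,k}=z^{a_{i,k}\bmod Q}$ if $k$ lies in a long run of row $i$,
and $X_{i,k}=0$ otherwise
\STATE let $Y_{k,j}=z^{b_{k,j}\bmod Q}$ if $b_{k,j}$ is finite, and
$Y_{k,j}=0$ otherwise
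\STATE compute the product $XY$ over $\mathbb{Z}[z]$
\FORALL{$i,j\in[n]$}
\STATE $Z_{i,j}\gets$ the sum of the coefficients of $z^e$ in $(XY)_{i,j}$
over $e\equiv t_{i,j}\pmod Q$
\STATE list the false hits $(i,j,\rho,k)$ modulo $Q$ by Lemma~\ref{l:hits}
\STATE $F_{i,j}\gets$ the number of listed false hits with $k\in\rho$
\STATE $S_{i,j}\gets$ the number of $k$ in short runs of row $i$ with
$a_{i,k}+b_{k,j}=t_{i,j}$, found by Lemma~\ref{l:short}
\STATE $N_{i,j}\gets S_{i,j}+Z_{i,j}-F_{i,j}$
\ENDFOR}
\end{algorithmic}
\caption{The algorithm for the counting problem.}
\label{fig:count}
\end{figure}

We first deal with the short runs. This is the only place where the algorithm
uses the chains of $B$.

\begin{lemma}\label{l:short}
For given $i$ and $j$, the number $S_{i,j}$ of positions $k$ in short runs of
row $i$ with $a_{i,k}+b_{k,j}=t_{i,j}$ can be computed in
$O(m_am_b(h+\log^2n))$ time.
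\end{lemma}
\begin{proof}
Fix a chain $P$ of row $i$ and a chain $R$ of column $j$. Let $P'$ consist of
the positions in the short runs of $P$; the sorted array $P'$ is prepared in
line~1. Define $\bar b(k)=b_{k',j}$, where $k'$ is the largest element of $R$
not exceeding $k$, and $\bar b(k)=-\infty$ if there is no such element. The
function $\bar b$ is non-decreasing and can be evaluated in $O(\log n)$ time.
Therefore
\[
f(k)=a_{i,k}+\bar b(k)
\]
is non-decreasing on $P'$. On $P'\cap R$ it equals $a_{i,k}+b_{k,j}$.

The set $K=\{k\in P' : f(k)=t_{i,j}\}$ is a contiguous part of the array $P'$,
and binary search finds its ends in $O(\log^2n)$ time. If $k<k''$ both lie in
$K$, then $a_{i,k}\le a_{i,k''}$ and $\bar b(k)\le\bar b(k'')$. The two sums
are equal and finite, so $a_{i,k}=a_{i,k''}$. Thus $K$ lies within one short
run, and $|K|\le h$. We scan $K$ and count its elements that belong to $R$.

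Every position counted by $S_{i,j}$ lies in $P'\cap R$ for exactly one pair
$P,R$. Summing over the at most $m_am_b$ pairs gives $S_{i,j}$. \qed
\end{proof}

Next we handle the false hits. The pointers in the following proof are those of
Lemma~3.6 in \cite{HMS26}.

\begin{lemma}\label{l:hits}
For a given $Q\le n^{O(1)}$, the number $\Phi(Q)$ can be computed in
$\Ot(n^3/h)$ time, and the false hits modulo $Q$ can be listed in
$\Ot(n^3/h)+O(\Phi(Q))$ time.
\end{lemma}
\begin{proof}
For each column $j$, sort its finite positions $k$ lexicographically by
$(b_{k,j}\bmod Q,\,k)$ into an array $\Lambda_j$, and by $(b_{k,j},\,k)$ into
an array $\Lambda'_j$. Give each item of $\Lambda_j$ a pointer to the next item
with a different value $b_{k,j}$, or past the end if there is none. This takes
$O(n\log n)$ time per column.

There are at most $n^3/h$ triples $(i,j,\rho)$ with $\rho$ a long run of row
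$i$. Fix one, let $v$ be the value of $\rho$, and put $w=t_{i,j}-v$. The
positions $k$ in the span of $\rho$ with $b_{k,j}\equiv w\pmod Q$ form a
segment of $\Lambda_j$. Those with $b_{k,j}=w$ form a segment of $\Lambda'_j$.
Binary search finds both segments, and the difference of their lengths is the
number of false hits $(i,j,\rho,k)$.

To list these hits, walk through the segment of $\Lambda_j$. At an item with
$b_{k,j}\ne w$, report it and advance by one. At an item with $b_{k,j}=w$,
follow its pointer, which skips only items of value $w$. Each jump ends the
walk or lands on an item that is reported. So the walk takes constant time plus
constant time per false hit. \qed
\end{proof}

\begin{lemma}\label{l:mod}
Fix $\epsilon\in(0,1]$. In $\Ot(n^{3+\epsilon}/h)$ time one can
deterministically find an integer $Q=O(n^\epsilon Q_0)$ with
$\Phi(Q)=\Ot(\Phi(1)/Q_0)$.
\end{lemma}
\begin{proof}
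Let $D=\lceil n^\epsilon\rceil$ and start with $Q=1$. While $Q<Q_0$, compute
$\Phi(Qr)$ for every prime $r\in(D,2D]$, and multiply $Q$ by a prime that
minimizes this number. As $Q_0\le n$, there are at most
$s=\lceil1/\epsilon\rceil$ rounds, and at the end $Q_0\le Q\le 2DQ_0$. We make
at most $sD$ evaluations of $\Phi$, so Lemma~\ref{l:hits} gives the time bound.

Consider one round. A false hit modulo $Qr$ is a false hit modulo $Q$ whose
defect is divisible by $r$. A non-zero defect has absolute value at most
$2W+2$, so it has at most $\log(2W+2)/\log D$ prime divisors larger than $D$.
Averaging over the primes of Fact~\ref{f:primes}, we see that the chosen prime
$r$ satisfies
\[
\Phi(Qr)\le\frac{\log(2W+2)}{c_0D}\,\Phi(Q)\le\frac{\gamma}{r}\,\Phi(Q),
\]
where $\gamma=\max\{1,\,2\log(2W+2)/c_0\}=O(\log n)$. Multiplying these
inequalities over all rounds shows that the final modulus satisfies
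$\Phi(Q)\le\gamma^s\Phi(1)/Q\le\gamma^s\Phi(1)/Q_0$. \qed
\end{proof}

\begin{theorem}\label{th:main}
Let $A,B$ be an $(m_a,m_b)$-monotone pair of $n\times n$ matrices with
polynomially bounded integer entries, where $m_a\le m_b$. Then $A\star B$ can
be computed deterministically in time
\[
\Oh\bigl(\sqrt{m_am_b}\;n^{2.5}+\sqrt{m_a}\;n^{(3+\omega)/2}\bigr).
\]
This is $\Oh(\sqrt{m_am_b}\,n^{2.5})$ if $m_b\ge n^{1/4}$, and also if
$\omega=2$.
\end{theorem}
\begin{proof}
If $m_am_b>n$, the cubic algorithm meets the bound. So let $m_am_b\le n$. By
Lemma~\ref{l:scale}, it suffices to analyze the algorithm in
Fig.~\ref{fig:count}.

The number $Z_{i,j}$ counts the positions $k$ in long runs of row $i$ such that
$b_{k,j}$ is finite and $a_{i,k}+b_{k,j}\equiv t_{i,j}\pmod Q$. Such a position
lies in exactly one long run $\rho$, whose value is $a_{i,k}$. It violates
$a_{i,k}+b_{k,j}=t_{i,j}$ exactly when $(i,j,\rho,k)$ is a false hit.
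Conversely, every false hit with $k\in\rho$ arises in this way. Hence
$Z_{i,j}-F_{i,j}$ is the contribution of the long runs to $N_{i,j}$. The short
runs contribute $S_{i,j}$, so the output is correct.

Line~2 takes $\Oh(n^3/h)$ time by Lemma~\ref{l:mod}. Lines 3--5 and~7 take
$\Oh(Q_0n^\omega)$ time by Fact~\ref{f:poly}. Lines 8 and~9 take
$\Ot(n^3/h+m_an^3/Q_0)$ time in total, by Lemmas \ref{l:hits} and~\ref{l:mod}
and by~(\ref{e:phi1}). Line~10 takes $\Ot(m_am_bhn^2)$ time in total by
Lemma~\ref{l:short}. The running time is therefore
\[
\Oh\Bigl(m_am_bhn^2+\frac{n^3}{h}+Q_0n^\omega+\frac{m_an^3}{Q_0}\Bigr).
\]
Set $h=\lceil\sqrt{n/(m_am_b)}\,\rceil$ and
$Q_0=\lceil\sqrt{m_an^{3-\omega}}\,\rceil$, both of which lie in $[n]$. The
first two terms become $O(\sqrt{m_am_b}\,n^{2.5})$ and the last two become
$O(\sqrt{m_a}\,n^{(3+\omega)/2})$. The latter bound is dominated by the former
when $m_b\ge n^{\omega-2}$, and $\omega-2\le1/4$ by Fact~\ref{f:mm}. \qed
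\end{proof}

\noindent{\em Example 1.}
Let row $i$ of $A$ be $(2,9,2,9,2,4,11,6)$, with chains $\{1,3,5,6,8\}$ and
$\{2,4,7\}$. Let column $j$ of $B$ be $(5,0,8,2,11,4,12,7)$, with chains
$\{1,3,5,7\}$ and $\{2,4,6,8\}$. Take $t_{i,j}=13$, $h=2$ and $Q=3$. The only
long run is $\rho=\{1,3,5\}$, with value $2$. Its sums are $7,10,13$, so
$Z_{i,j}=3$. False hits occur at $k=1,3,4$. As $4\notin\rho$, we get
$F_{i,j}=2$. Among the short runs, binary search finds only position $8$, so
$S_{i,j}=1$. The result $N_{i,j}=1+3-2=2$ accounts for the sums $2+11$ and
$6+7$.

\medskip
When $m_a$ and $m_b$ are small, the term with $\omega$ dominates in
Theorem~\ref{th:main}, and it is better to use thin rectangular products. We
start from the observation underlying \cite{LP23}.

\begin{remark}\label{r:first}
Let $P$ be a chain of row $i$ of $A$ and $R$ a chain of column $j$ of $B$. The
sum $a_{i,k}+b_{k,j}$ is non-decreasing on $P\cap R$. Hence $c_{i,j}$ is the
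least value of this sum at the positions $k=\min(P\cap R)$, taken over all
pairs $P,R$ that intersect, and $c_{i,j}=+\infty$ if no pair intersects.
\end{remark}

The algorithm in Fig.~\ref{fig:blocks} finds all these first common positions
together. It divides $[n]$ into blocks of length $L$. Within a block, it cuts
the chains of the columns into pieces of about $L/m_b$ positions. This at most
doubles the bound on the number of sets per column, and it shortens each search
by a factor of $m_b$.

\begin{figure}[t]
\begin{algorithmic}[1]
{\small
\REQUIRE $A$ and $B$ with their chains, and an integer $L$ with
$m_b\le L\le n$
\ENSURE the product $A\star B=(c_{i,j})$
\STATE set all $c_{i,j}$ to $+\infty$ and $g\gets\lceil L/m_b\rceil$; no pair
of chains is marked
\STATE divide $[n]$ into $\lceil n/L\rceil$ intervals (blocks) of length at
most $L$
\FOR{each block $I$, from left to right}
\STATE for each chain $R$ of each column, cut $R\cap I$ into pieces of $g$
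consecutive elements, the last one possibly smaller
\STATE by one matrix product, compute $|P\cap\sigma|$ for all row chains $P$
and all pieces $\sigma$
\FOR{each chain $P$ of each row $i$ and each chain $R$ of each column $j$}
\IF{the pair $P,R$ is unmarked and $P$ meets a piece of $R\cap I$}
\STATE scan the first such piece for its smallest element $k\in P$
\STATE $c_{i,j}\gets\min\{c_{i,j},\,a_{i,k}+b_{k,j}\}$, and mark the pair $P,R$
\ENDIF
\ENDFOR
\ENDFOR}
\end{algorithmic}
\caption{The algorithm for small $m_a$ and $m_b$.}
\label{fig:blocks}
\end{figure}

\begin{theorem}\label{th:small}
Let $A,B$ be an $(m_a,m_b)$-monotone pair of $n\times n$ matrices, where
$m_a\le m_b$. Then $A\star B$ can be computed deterministically in
$\Oh((m_am_b)^{3/4}n^{2.5})$ time, using only additions and comparisons on the
entries. If $m_b/m_a\le n^{1/4}$, the time is
$\Oh(m_a^{0.98}m_b^{0.52}n^{2.5})$.
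\end{theorem}
\begin{proof}
Blocks and pieces are inspected from left to right. So line~8 is executed
exactly once for each intersecting pair $P,R$, and it returns $\min(P\cap R)$.
The algorithm is correct by Remark~\ref{r:first}.

Line~8 takes $O(g)$ time. Since $L\ge m_b$, all its executions take
$O(n^2m_am_bg)=O(n^2m_aL)$ time. In one block, a column has at most
$m_b+L/g\le2m_b$ pieces. Writing the sets $P\cap I$ as the rows of one $0$-$1$
matrix and the pieces as the columns of another, line~5 multiplies an
$nm_a\times L$ matrix by an $L\times2nm_b$ matrix. The remaining work for the
block is linear in the sizes of these matrices and their product.

Write $nm_a=n^p$, $nm_b=n^q$ and $d=q-p$, so that $1\le p\le q\le2$ and
$d\le1$. Let $\theta>0$ be a constant such that
\begin{equation}\label{e:theta}
d\,(1+4\theta)^2\le16\,\theta,
\end{equation}
and put $\lambda=q/2+\theta d$. We claim that the product can be computed in
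$\Oh(n^{1+p+\lambda})$ time, where
\[
n^{1+p+\lambda}=m_a^{1-\theta}\,m_b^{1/2+\theta}\,n^{2.5}.
\]
If $\lambda>1$, the cubic algorithm suffices. Otherwise take
$L=\lceil n^\lambda\rceil$, which satisfies $m_b\le\sqrt{nm_b}\le L\le n$. The
scans then take $O(n^{1+p+\lambda})$ time. Moreover,
\[
0\le\lambda(p+q)-pq=\frac{qd}{2}+\theta d\,(p+q)\le\frac{qd\,(1+4\theta)}{2}
\qquad\text{and}\qquad 4pq\lambda\ge2q^2 .
\]
By Fact~\ref{f:mm} and~(\ref{e:theta}),
\[
\omega(p,\lambda,q)\le p+q+\frac{d^2(1+4\theta)^2}{8}
\le p+q+2\theta d=p+2\lambda .
\]
So the $O(n^{1-\lambda})$ blocks take $\Oh(n^{1+p+\lambda})$ time in total,
which proves the claim.

Condition~(\ref{e:theta}) always holds for $\theta=1/4$. It holds for
$\theta=0.02$ if $d\le1/4$. These choices give the two bounds. \qed
\end{proof}

Lingas and Persson also obtained the bound $O(cmn^{2.569})$ for the situation
described in the next corollary. It improves in the same way.

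\begin{corollary}
Suppose that each row of $A$ has at most $c$ distinct finite entries, and that
each column of $B$ is given with a decomposition into at most $m$ monotone
subsequences of arbitrary directions. Then the bounds of
Theorem~\ref{th:small}, and for polynomially bounded entries also those of
Theorem~\ref{th:main}, hold with $m_a=\min\{c,m\}$ and $m_b=\max\{c,m\}$.
\end{corollary}
\begin{proof}
Let $B'$ keep the entries of the non-decreasing subsequences and $B''$ the
remaining entries, with $+\infty$ elsewhere. Each row of $A$ splits into at
most $c$ constant subsequences, so both $A,B'$ and $A,B''$ are
$(c,m)$-monotone. The product $A\star B$ is the entrywise minimum of
$A\star B'$ and $A\star B''$. \qed
\end{proof}

It remains to show that nothing is left of the restriction at $m_am_b=n$. The
reduction in \cite{LP23} from arbitrary matrices to non-decreasing rows and
non-increasing columns corresponds to the case $m_a=1$, $m_b=n$ below.

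\begin{theorem}\label{th:hard}
Let $m_a,m_b$ be positive integers with $m_am_b\ge n$. Any $n\times n$ integer
matrices $A,B$ with entries of absolute value at most $W$ can be transformed in
$O(n^2)$ time into an $(m_a,m_b)$-monotone pair $A',B'$ with entries of
absolute value $O(nW)$ and $A'\star B'=A\star B$.
\end{theorem}
\begin{proof}
For $k\in[n]$ write $k-1=vm_a+u$, where $0\le u<m_a$ and $0\le v<m_b$. Let
$\pi(k)=vm_a-u$, so that $|\pi(k)|<n$. Define
\[
a'_{i,k}=a_{i,k}+2W\pi(k),\qquad b'_{k,j}=b_{k,j}-2W\pi(k).
\]
All the sums $a_{i,k}+b_{k,j}$ are preserved. On the positions with a fixed
$u$, the integer $\pi(k)$ strictly increases, so they form a chain in every row
of $A'$. On the positions with a fixed $v$ it strictly decreases, so they form
a chain in every column of $B'$. \qed
\end{proof}

In particular, a bound $\Oh((m_am_b)^{\tau}n^{2.5})$ valid up to $m_am_b=n$
for polynomially bounded entries gives the bound $\Oh(n^{2.5+\tau})$ for
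unrestricted such matrices. Lowering the exponent $1/2$ in
Theorem~\ref{th:main} below $0.49$ would therefore beat the best announced
exponent for the general problem.

\section{$(\min,+)$ convolution}

The method of Theorem~\ref{th:main} carries over to convolution. The product of
polynomial matrices is replaced by a single product of polynomials, which takes
near-linear time. As a result, no additional term appears in the bound.

\begin{theorem}\label{th:conv}
Let $a=(a_0,\dots,a_{n-1})$ and $b=(b_0,\dots,b_{n-1})$ have polynomially
bounded integer coordinates. Suppose that $a$ splits into at most $m_a$
non-decreasing subsequences and $b$ into at most $m_b$ non-increasing
subsequences, or that the same holds with the directions exchanged. Then their
$(\min,+)$ convolution can be computed deterministically in
$\Oh(\sqrt{m_am_b}\,n^{1.5})$ time.
\end{theorem}
\begin{proof}
Convolution is commutative, so we assume the first alternative. We also assume
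$m_am_b\le n$, as otherwise the quadratic algorithm suffices. Shift the finite
coordinates into $\{0,\dots,W\}$, and put $b_\ell=+\infty$ outside
$0\le\ell<n$. The rounding argument of Lemma~\ref{l:scale} reduces the task to
$O(\log n)$ instances of the following problem. Given targets
$t_k\in\{0,\dots,2W+2\}$ for $0\le k\le2n-2$, count for each $k$ the indices
$\ell$ with $a_\ell+b_{k-\ell}=t_k$.

Let $y_\ell=b_{-\ell}$. Then $y$ splits into at most $m_b$ chains, and
$b_{k-\ell}=y_{\ell-k}$. For the output $k$, the vector $a$ plays the role of
the row and the shifted sequence $\ell\mapsto y_{\ell-k}$ plays the role of the
column. Long and short runs of $a$ are defined as before. A false hit modulo
$Q$ is a triple $(k,\rho,\ell)$ such that $\rho$ is a long run with some value
$v$, the index $\ell$ is in its span, $y_{\ell-k}$ is finite, and
$v+y_{\ell-k}-t_k$ is a non-zero multiple of $Q$. In place of~(\ref{e:phi1}) we
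have $\Phi(1)\le2m_an^2$.

The proofs of Lemmas \ref{l:short} and~\ref{l:hits} access a column only
through its chains and its two sorted arrays. We build these for $y$ alone, in
$O(n\log n)$ time per modulus, and use them for the output $k$ by subtracting
$k$ from the queried positions. There are now $2n-1$ outputs instead of $n^2$.
Hence all counts $S_k$ for short runs take $\Ot(m_am_bhn)$ time. Evaluating
$\Phi(Q)$ takes $\Ot(n^2/h)$ time, and listing the false hits takes a further
$O(\Phi(Q))$ time. The procedure of Lemma~\ref{l:mod} then finds, in
$\Oh(n^2/h)$ time, a modulus $Q=O(n^\epsilon Q_0)$ with
$\Phi(Q)=\Ot(m_an^2/Q_0)$.

By Fact~\ref{f:poly}, we compute in $\Ot(nQ)$ time the product
\[
\Bigl(\sum_{\ell\text{ in a long run}}z^{2Q\ell+(a_\ell\bmod Q)}\Bigr)
\Bigl(\sum_{\ell:\ b_\ell<+\infty}z^{2Q\ell+(b_\ell\bmod Q)}\Bigr).
\]
Let $e=t_k\bmod Q$, and let $Z_k$ be the sum of the coefficients of
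$z^{2Qk+e}$ and $z^{2Qk+Q+e}$. Two residues sum to less than $2Q$. So $Z_k$
counts the indices $\ell$ in long runs such that $b_{k-\ell}$ is finite and
$a_\ell+b_{k-\ell}\equiv t_k\pmod Q$. Let $F_k$ be the number of false hits
$(k,\rho,\ell)$ with $\ell\in\rho$. As in the proof of Theorem~\ref{th:main},
the required count is $S_k+Z_k-F_k$.

The total time is
\[
\Oh\Bigl(m_am_bhn+\frac{n^2}{h}+nQ_0+\frac{m_an^2}{Q_0}\Bigr).
\]
For $h=\lceil\sqrt{n/(m_am_b)}\,\rceil$ and $Q_0=\lceil\sqrt{m_an}\,\rceil$,
this is $\Oh(\sqrt{m_am_b}\,n^{1.5})$. \qed
\end{proof}

\end{document}
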